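# The Stability of the SHAP Axioms

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard justification of SHAP is that no other explanation is locally accurate, symmetric and consistent. We ask what remains of this justification when the axioms hold only up to a small tolerance.

The first result is an exact answer. Suppose that an explanation for an even number $d$ of features is symmetric and consistent, and that its attributions have the correct sum up to an error $\varepsilon$. Then its largest possible distance from the Shapley values is
$$\frac{2^{d/2}-1}{d}\,\varepsilon .$$
For odd $d$ we determine the constant to within ten percent. Errors in consistency are also amplified by a factor of order $2^{d/2}$, whereas errors in symmetry are amplified at most linearly.

The second result concerns verification. For almost every model, certifying a single Shapley value by testing these axioms takes exponentially many test models, even in exact arithmetic. If linearity may also be tested, $3d^2$ test models suffice.

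# 1 Introduction

A feature attribution divides the prediction of a machine learning model among the features of the input. There is usually no ground truth against which to check this division. Attribution methods are therefore justified by axioms: one lists desirable properties and proves that a single method has all of them.

The best-known example is SHAP, introduced by Lundberg and Lee [4]. Its justification is a theorem of Young [10], which needs three properties:

- *Local accuracy:* the attributions add up to the change in the prediction.
- *Symmetry:* interchangeable features receive equal attributions.
- *Consistency:* a feature whose contributions all increase does not lose credit.

The attraction of this theorem is that it does without the additivity axiom of Shapley [7].

The theorem is about exact equalities. An implementation, however, meets them only up to a tolerance, and an auditor can inspect only finitely many models. This raises two questions. Must an explanation that nearly satisfies the axioms be near SHAP? And how many instances of the axioms must be checked before one Shapley value is forced? Young's theorem answers neither question, and we know of no earlier answer.

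We show that both answers are exponential in the number of features. In particular, there is an explanation that is exactly symmetric, exactly consistent and locally accurate up to an exponentially small error, but whose distance from SHAP on a bounded model is inverse polynomial.

**Main contributions:** Section 2 gives the definitions. Section 3 discusses earlier work and states the sharp stability theorem. Section 4 proves the upper bound by cloning features, which reduces the problem to one polynomial identity. Section 5 constructs an explanation that attains the bound for even $d$. Section 6 treats restricted model classes and proves the exponential separation between testing with and without linearity.

# 2 Games and explanations

## 2.1 From models to games

Fix an input with $d\ge2$ features, and write $N=[d]=\{1,\dots,d\}$ and $m=d-1$. A model defines a *game* $v:\mathcal P(N)\to\mathbb R$, where $v(S)$ is the prediction when only the features in $S$ are kept. If the masked inputs are distinct, every game comes from some model. Features that are missing from the input itself receive attribution zero and are not counted in $d$. See [9] for this translation between models and games.

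An *explanation* is a map $\phi$ that assigns a vector $\phi(v)\in\mathbb R^d$ to each game. We assume neither linearity nor continuity. The *marginal contributions* of feature $i$ are
$$\partial_iv(S)=v(S\cup\{i\})-v(S),\qquad S\subseteq N\setminus\{i\}.$$

**Definition 1 (Shapley values).** The SHAP explanation is
$$\mathrm{Sh}_i(v)=\sum_{S\subseteq N\setminus\{i\}}\frac{\partial_iv(S)}{d\binom{m}{|S|}}.$$

A permutation $\pi$ of $N$ acts on games by $(\pi v)(S)=v(\pi^{-1}S)$. Features $i$ and $j$ are *interchangeable* in $v$ if $(i\,j)v=v$.

## 2.2 Properties

We give each axiom its own tolerance. When no tolerance is mentioned, it is zero.

**Property 2 ($\varepsilon$-local accuracy).** For every game $v$, the residual
$$r_\phi(v)=\sum_{i\in N}\phi_i(v)-\big(v(N)-v(\emptyset)\big)$$
satisfies $|r_\phi(v)|\le\varepsilon$.

**Property 3 ($\delta$-symmetry).** If $i$ and $j$ are interchangeable in $v$, then $|\phi_i(v)-\phi_j(v)|\le\delta$.

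**Property 4 ($\eta$-consistency).** If $\partial_iv\ge\partial_iw$ pointwise, then $\phi_i(v)\ge\phi_i(w)-\eta$.

Applying Property 4 in both directions gives
$$\partial_iv=\partial_iw\quad\Longrightarrow\quad|\phi_i(v)-\phi_i(w)|\le\eta. \tag{1}$$
For $\eta=0$, condition (1) is called *marginality*. Our upper bounds use consistency only through (1).

Our counterexamples have two further properties.

**Property 5 (Anonymity and dummy).** An explanation is *anonymous* if $\phi_{\pi(i)}(\pi v)=\phi_i(v)$ for all $\pi,i,v$. It has the *dummy property* if $\phi_i(v)=b$ whenever $\partial_iv$ is the constant $b$.

Anonymity implies symmetry. The Shapley values have all of the above properties exactly.

## 2.3 Fourier coefficients

For $T\subseteq N$ let $\chi_T(S)=(-1)^{|T\setminus S|}$. These games form an orthogonal basis [5], and
$$v=\sum_T\hat v(T)\chi_T,\qquad \hat v(T)=2^{-d}\sum_Sv(S)\chi_T(S).$$
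Note that $\pi\chi_T=\chi_{\pi(T)}$.

**Lemma 6.** If $i\in T$, then
$$\hat v(T)=2^{-d}\sum_{S\subseteq N\setminus\{i\}}\partial_iv(S)\,\chi_{T\setminus\{i\}}(S). \tag{2}$$
Moreover, $\partial_iv=\partial_iw$ if and only if $\hat v(T)=\hat w(T)$ for all $T\ni i$.

*Proof.* Pairing $S$ with $S\cup\{i\}$ in the definition of $\hat v(T)$ gives (2), and with it one implication. The other holds because $\partial_i\chi_T=0$ when $i\notin T$. ∎

# 3 Discussion of the uniqueness theorem

## 3.1 Earlier work

The result that we make quantitative is the following.

**Theorem 7 (Young [10]).** The only locally accurate, symmetric and consistent explanation is $\mathrm{Sh}$.

Sundararajan and Najmi [8] and van Batenburg [9] showed that symmetry cannot be dropped, contrary to a claim in [4]. Van Batenburg also uses an auxiliary game to compare two swapped features, and we use that device in Appendix A. Pintér [6] proved Theorem 7 by enlarging a class of interchangeable features one at a time. Section 6.1 follows the errors through an induction of that kind, which gives a factor of order $2^d/d$. The optimal factor needs a different argument.

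The question whether approximate solutions of a functional equation are close to exact ones goes back to Ulam and Hyers [2]. The use of functional equations to test programs goes back to Blum, Luby and Rubinfeld [1]. For explanations, Lin, Covert and Lee [3] bound the change in a given attribution method when the input or the model is perturbed. Here the method is arbitrary, and the axioms are perturbed.

## 3.2 Quantitative formulation

Define
$$K_d=\begin{cases}2^{d/2}&d\text{ even},\\ 3\cdot2^{(d-3)/2}&d\text{ odd},\end{cases}\qquad A_d=\frac{2^{d/2}-1}{d},\qquad B_d=\frac{K_d-1}{d}.$$
Then $B_d=A_d$ for even $d$, and $A_d<B_d<1.1A_d$ for odd $d\ge3$.

**Theorem 8.** If $\phi$ is $\varepsilon$-locally accurate, $\delta$-symmetric and $\eta$-consistent, then for all $v$ and $i$,
$$|\phi_i(v)-\mathrm{Sh}_i(v)|\le B_d(\varepsilon+d\eta)+3d(\delta+2\eta).$$

The proof does not use Theorem 7, which is the case $\varepsilon=\delta=\eta=0$.

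**Theorem 9.** Let $\varepsilon_d=1/(2A_dd^{7/2})$. There is a game $v^*$ with values in $[-1,1]$ for which the following hold. All three explanations are anonymous and have the dummy property.

**(a)** For every $\varepsilon>0$ there are a consistent, $\varepsilon$-locally accurate explanation $\phi$ and a multiple $v$ of $v^*$ such that
$$\phi_d(v)-\mathrm{Sh}_d(v)=A_d\,\varepsilon.$$
If $\varepsilon\le\varepsilon_d$, we can take $v=v^*$.

**(b)** For $0<\varepsilon\le\varepsilon_d$, the same error at $v^*$ is attained by a consistent explanation that satisfies, for all games $v$ and all $\lambda\in\mathbb R$,
$$\phi(\lambda v)=\lambda\phi(v),\qquad |r_\phi(v)|\le\varepsilon(\max v-\min v).$$

**(c)** For every $\eta>0$ there is a locally accurate, $\eta$-consistent explanation whose error at some multiple of $v^*$ is at least $(2^{d/2-1}-1)\eta$.

Part (b) shows that the instability persists when explanations must be homogeneous and the tolerance is relative. Combining part (a) with Theorem 8 gives the main result.

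**Corollary 10.** Let $C_d$ be the least constant such that $|\phi_i(v)-\mathrm{Sh}_i(v)|\le C_d\varepsilon$ for all $v$, $i$, $\varepsilon$ and all symmetric, consistent, $\varepsilon$-locally accurate explanations $\phi$. Then $A_d\le C_d\le B_d$. In particular,
$$C_d=\frac{2^{d/2}-1}{d}\qquad\text{for even }d.$$

# 4 An upper bound by cloning features

## 4.1 Reduction to a polynomial identity

Fix a game $v$. We build games in which each of the $d$ features is a clone of one of the first $m$ features of $v$. For a labelling $\ell:N\to[m]$, define
$$v_\ell=\sum_{\substack{K\subseteq N\\ \ell\text{ injective on }K}}\hat v\big(N\setminus\ell(K)\big)\,\chi_{N\setminus K}. \tag{3}$$

For a vector $n$ of nonnegative integers, write $|n|=\sum_an_a$ and $z^n=\prod_az_a^{n_a}$. Let $e_a$ be the $a$-th unit vector and $\mathbf 1_r$ the all-one vector of length $r$. The proof uses two short lemmas from Section 4.2 and one from Appendix A.

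*Proof of Theorem 8.*

**Step 1: anonymity.** Define
$$\bar\phi_i(w)=\frac1{d!}\sum_\pi\phi_{\pi(i)}(\pi w).$$
This explanation is anonymous. It is $\varepsilon$-locally accurate and $\eta$-consistent, since each term of the average is. By Lemma 20,
$$|\bar\phi_i(w)-\phi_i(w)|\le3d(\delta+2\eta).$$

Put $E=\bar\phi-\mathrm{Sh}$. Then $E$ is anonymous, satisfies (1), and has $|\sum_iE_i(w)|\le\varepsilon$ for every $w$. Since $v$ is arbitrary and $E$ is anonymous, it suffices to prove
$$|E_d(v)|\le B_d(\varepsilon+d\eta).$$

**Step 2: only the label counts matter.** For each $k\in\mathbb Z_{\ge0}^m$ with $|k|=m$, choose a labelling $\ell_k$ that takes the value $a$ exactly $k_a$ times on $[m]$. For $k=\mathbf 1_m$, choose it to be the identity on $[m]$. Set
$$g(\mathbf 1_m)=E_d(v),\qquad g(k)=E_d(v_{\ell_k})\quad\text{for }k\ne\mathbf 1_m.$$

Let $n\in\mathbb Z_{\ge0}^m$ have $|n|=d$, and let $\ell$ take each value $a$ exactly $n_a$ times on $N$. Fix $j\in N$ and put $k=n-e_{\ell(j)}$. There is a permutation $\pi$ with $\pi(j)=d$ such that $\ell\circ\pi^{-1}$ agrees with $\ell_k$ on $[m]$. Anonymity and Lemma 11(b) give
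$$E_j(v_\ell)=E_d(v_{\ell\circ\pi^{-1}}).$$
By Lemma 11(a), Lemma 11(c) and (1), this number is within $\eta$ of $g(k)$. Summing over $j$ yields
$$\Big|\sum_{a:\,n_a>0}n_a\,g(n-e_a)\Big|\le\varepsilon+d\eta. \tag{4}$$

**Step 3: one extra label.** We now pass to count vectors of length $d$. A vector $k\in\mathbb Z_{\ge0}^d$ with $|k|=m$ has at most $m$ nonzero entries. Move these entries to positions in $[m]$ by a uniformly random injection, and let $\bar g(k)$ be the expected value of $g$ at the resulting vector.

Let $n\in\mathbb Z_{\ge0}^d$ have $|n|=d$. If $n\ne\mathbf 1_d$, its support also has at most $m$ elements. A uniformly random injection of this support into $[m]$ restricts to a uniformly random injection of the support of each $n-e_a$. Averaging (4) therefore gives
$$\Big|\sum_{a:\,n_a>0}n_a\,\bar g(n-e_a)\Big|\le\varepsilon+d\eta\qquad(n\ne\mathbf 1_d). \tag{5}$$
For $n=\mathbf 1_d$, every injection turns $n-e_a$ into $\mathbf 1_m$. The same sum then equals $d\,E_d(v)$.

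**Step 4: cancellation.** Let $D=\sum_{a=1}^d\partial/\partial z_a$. Define a linear functional $\Lambda$ on homogeneous polynomials of degree $m$ by $\Lambda(z^k)=\bar g(k)$. The sum in (5) is exactly $\Lambda(Dz^n)$.

Take the polynomial $P=\sum_nP_nz^n$ of Lemma 12. Since $DP=0$ and $P_{\mathbf 1_d}=1$,
$$0=\Lambda(DP)=d\,E_d(v)+\sum_{n\ne\mathbf 1_d}P_n\,\Lambda(Dz^n).$$
By (5), we conclude that $d\,|E_d(v)|\le(K_d-1)(\varepsilon+d\eta)$. ∎

## 4.2 Intermediate results

**Lemma 11.** The games (3) have the following properties.

(a) If $\ell$ and $\ell'$ agree on $N\setminus\{j\}$, then $\partial_jv_\ell=\partial_jv_{\ell'}$.

(b) For every permutation $\pi$, we have $\pi v_\ell=v_{\ell\circ\pi^{-1}}$.

(c) If $\ell$ is the identity on $[m]$, then $\partial_dv_\ell=\partial_dv$.

*Proof.* By Lemma 6, $\partial_jv_\ell$ is determined by the terms of (3) with $j\notin K$. These terms do not involve $\ell(j)$, which proves (a). Part (b) follows by substituting $K'=\pi(K)$ in (3). In (c), the relevant terms have $K\subseteq[m]$, and the coefficient of $\chi_{N\setminus K}$ is then $\hat v(N\setminus K)$. ∎

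**Lemma 12.** There is a homogeneous polynomial $P=\sum_nP_nz^n$ of degree $d$ in $z_1,\dots,z_d$ with
$$DP=0,\qquad P_{\mathbf 1_d}=1,\qquad\sum_n|P_n|=K_d.$$

*Proof.* Consider
$$P^{(2)}(x,y)=-\tfrac12(x-y)^2=xy-\tfrac12x^2-\tfrac12y^2$$
and
$$\begin{aligned}P^{(3)}(x,y,z)&=\tfrac14(x-y)^2(x+y-2z)\\&=xyz-\tfrac12(x^2z+y^2z)+\tfrac14(x^3-x^2y-xy^2+y^3).\end{aligned}$$
Both are polynomials in differences of their variables, so the sum of their partial derivatives is zero. In both, the product of all variables has coefficient $1$. Their absolute coefficients sum to $2$ and $3$ respectively.

Partition the $d$ variables into pairs, with one triple if $d$ is odd. Let $P$ be the product of the corresponding polynomials. The product rule gives $DP=0$. The other two claims hold because the factors use disjoint variables. ∎

# 5 Counterexample: a small residual does not imply a small error

## 5.1 Construction

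We give each feature a label that can be read from the marginal contributions of every other feature. We then add to $\mathrm{Sh}_i$ a correction that depends on the labels of the features other than $i$. The corrections will be large, while their sum will be small.

For $c\in[0,1]^m$ and $k\in\mathbb Z_{\ge0}^m$, define
$$h_c(k)=\int_0^1\prod_{a=1}^m(k_a-c_as)\,ds,\qquad M_c=\max_{|k|\le m}|h_c(k)|.$$

**Lemma 13.** Give each of the $d$ features a label in $\{0,1,\dots,m\}$. For $a\in[m]$, let $n_a$ count the features with label $a$, and let $n_a^{(i)}$ count those other than $i$. Then
$$\sum_{i\in N}h_c(n^{(i)})=\prod_{a=1}^m(n_a-c_a).$$

*Proof.* Put $F(s)=\prod_a(n_a-c_as)$ and $F_a(s)=\prod_{b\ne a}(n_b-c_bs)$. The integrand of $h_c(n^{(i)})$ is $F-F_a$ if $i$ has label $a\ge1$, and it is $F$ if $i$ has label $0$. The integrands therefore sum to
$$d\cdot F-\sum_an_aF_a.$$
We have $n_aF_a=F+sc_aF_a$ and $F'=-\sum_ac_aF_a$. The sum is thus $(d-m)F+sF'=(sF)'$, and its integral is $F(1)$. ∎

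To define the labels, choose $\sigma>0$ and real *centres* $\theta_1,\dots,\theta_m$ at mutual distance at least $2\sigma$. Put $R=\sigma+\max_a|\theta_a|$. For $u\in(0,1]$ and $y\in\mathbb R$, let
$$L_u(y)=\begin{cases}a&\text{if }|y-\theta_a|<\sigma u,\\0&\text{if there is no such }a.\end{cases}$$

For a game $v$, write $t(v)=\hat v(N)$. If $t(v)\neq0$, put
$$y_j(v)=\frac{\hat v(N\setminus\{j\})}{t(v)}$$
and give feature $j$ the label $L_u(y_j(v))$. Denote the counts of Lemma 13 by $n(v,u)$ and $n^{(i)}(v,u)$.

Finally, choose $\kappa>0$ and a $1$-Lipschitz function $\psi:\mathbb R\to\mathbb R$ with $\psi(0)=0$. Define
$$\phi_i(v)=\mathrm{Sh}_i(v)+\kappa\,\psi(t(v))\int_0^1h_c\big(n^{(i)}(v,u)\big)\,du \tag{6}$$
if $t(v)\ne0$, and $\phi(v)=\mathrm{Sh}(v)$ otherwise. The next two lemmas hold for every choice of these parameters.

**Lemma 14.** The explanation (6) is anonymous and has the dummy property. Its residual is zero when $t(v)=0$, and otherwise
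$$r_\phi(v)=\kappa\,\psi(t(v))\int_0^1\prod_{a=1}^m\big(n_a(v,u)-c_a\big)\,du. \tag{7}$$

*Proof.* Anonymity follows from $t(\pi v)=t(v)$ and $y_{\pi(j)}(\pi v)=y_j(v)$. If some $\partial_iv$ is constant, then $t(v)=0$ by (2), since $d\geq2$. In that case $\phi(v)=\mathrm{Sh}(v)$. Formula (7) follows from Lemma 13. ∎

**Lemma 15.** The explanation (6) is consistent whenever
$$\kappa M_c\le\frac{\sigma}{(1+R)\,d^{3/2}}.$$

*Proof.* Suppose that $\partial_iv\ge\partial_iw$, and put
$$\Delta=2^{-m}\sum_{S\subseteq N\setminus\{i\}}\big(\partial_iv(S)-\partial_iw(S)\big)\ge0.$$
We show that the Shapley value gains at least as much as the correction can lose.

*The Shapley value.* By the standard estimate $\binom ms\le2^m/\sqrt{m+1}$, every weight in Definition 1 is at least $2^{-m}/\sqrt d$. Hence
$$\mathrm{Sh}_i(v)-\mathrm{Sh}_i(w)\ge\Delta/\sqrt d. \tag{8}$$

*The labels.* Let $p_a(y)=\max\{0,1-|y-\theta_a|/\sigma\}$. The set of $u$ with $L_u(y)=a$ is the interval $(1-p_a(y),1]$. The set of $u$ with $L_u(y)\ne L_u(y')$ therefore has measure at most
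$$\sum_a|p_a(y)-p_a(y')|\le|y-y'|/\sigma. \tag{9}$$
The inequality holds because the $p_a$ are $1/\sigma$-Lipschitz and their supports have disjoint interiors. If $|y|$ and $|y'|$ both exceed $R$, the set is empty.

*The correction.* Write the correction in (6) as $\kappa H(v)$. We claim that
$$|H(v)-H(w)|\le\frac{d(1+R)M_c}{\sigma}\,\Delta. \tag{10}$$
By (2), we have $|\hat v(T)-\hat w(T)|\le\Delta/2$ for all $T\ni i$. This is all that we use to prove (10), and it is symmetric in $v$ and $w$. Writing $t=t(v)$ and $t'=t(w)$, we may therefore assume $|t|\le|t'|$.

If $t=0$, then $|H(v)-H(w)|\le M_c|t'|\le M_c\Delta/2$. This implies (10), since $R\ge\sigma$.

Otherwise, fix $j\ne i$ and write $y=y_j(v)$ and $y'=y_j(w)$. Both $|t-t'|$ and $|ty-t'y'|$ are at most $\Delta/2$. The identities
$$t(y-y')=(ty-t'y')+(t'-t)y',\qquad t'(y-y')=(ty-t'y')+(t'-t)y$$
then give
$$|t|\,|y-y'|\le\big(1+\min\{|y|,|y'|\}\big)\Delta/2.$$
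By (9) and the remark following it, the labels of $j$ in the two games differ on a set of measure at most $(1+R)\Delta/(2\sigma|t|)$.

Outside the union of these $m$ sets, the two integrands in (6) agree. On the union they differ by at most $2M_c$. Using $|\psi(t)|\le|t|$ and $|\psi(t)-\psi(t')|\le\Delta/2$, we obtain
$$|H(v)-H(w)|\le\frac{M_c\Delta}2+\frac{m(1+R)M_c\Delta}{\sigma}.$$
This proves (10).

By the hypothesis on $\kappa$, the correction changes by at most $\Delta/\sqrt d$. Together with (8), this gives $\phi_i(v)\ge\phi_i(w)$. ∎

## 5.2 Choice of the parameters

Let $\gamma=1-1/\sqrt2$. The base $\sqrt2$ in Theorem 9 comes from the following inequality.

**Lemma 16.** For $0<x\le\gamma$ and every integer $n\ge0$,
$$|n-x|\le x\Big(\frac{1-x}{x}\Big)^n.$$

*Proof.* There is equality for $n=0$ and $n=1$. For $n=2$, the claim is $2x^2-4x+1\ge0$, which holds for $x\le\gamma$. From there on, increasing $n$ by one multiplies the left side by at most $2$ and the right side by at least $1+\sqrt2$. ∎

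*Proof of Theorem 9.* Take $c_a=\gamma$ for all $a$. If $|n|\le d$, then Lemma 16 gives
$$\prod_a|n_a-\gamma|\le\gamma^m\Big(\frac{1-\gamma}{\gamma}\Big)^d=\frac{2^{-d/2}}{\gamma}. \tag{11}$$
If $|k|\le m$, the same lemma with $x=\gamma s$ gives $\prod_a|k_a-\gamma s|\le(1-\gamma s)^m$. Consequently,
$$M_c=h_c(\mathbf 1_m)=\int_0^1(1-\gamma s)^m\,ds=\frac{1-2^{-d/2}}{\gamma d}. \tag{12}$$

Choose
$$\sigma=\frac2{d^2},\qquad\theta_a=(2a-d)\sigma,\qquad\kappa=2\varepsilon\gamma\,2^{d/2}.$$
Then $R=(d-1)\sigma\le\frac12$ and $\kappa M_c=2A_d\varepsilon$. For $\varepsilon\le\varepsilon_d$ we have
$$\kappa M_c\le d^{-7/2}\le\frac{\sigma}{(1+R)d^{3/2}},$$
so (6) is consistent by Lemma 15.

Define
$$v^*=\frac12\Big(\chi_N+\sum_{a=1}^m\theta_a\,\chi_{N\setminus\{a\}}\Big).$$
Since $\sum_a|2a-d|\le d^2/2$, this game has values in $[-1,1]$. It satisfies $t(v^*)=\frac12$ and $y_a(v^*)=\theta_a$ for $a\in[m]$. Thus $n^{(d)}(v^*,u)=\mathbf 1_m$ for every $u$. Whenever $\psi(\frac12)=\frac12$, equation (12) gives
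$$\phi_d(v^*)-\mathrm{Sh}_d(v^*)=\tfrac12\kappa M_c=A_d\varepsilon.$$

*(a)* Let $\psi$ clip its argument to $[-\frac12,\frac12]$. By (7) and (11), $|r_\phi(v)|\le\varepsilon$ for every game. This proves (a) for $\varepsilon\le\varepsilon_d$.

For larger $\varepsilon$, take the explanation $\phi$ built for $\varepsilon_d$ and put $\lambda=\varepsilon/\varepsilon_d$. The explanation $v\mapsto\lambda\phi(v/\lambda)$ has the required properties, and its error at $\lambda v^*$ is $A_d\varepsilon$.

*(b)* Let $\psi(t)=t$. The labels do not change when $v$ is multiplied by a nonzero scalar, so $\phi$ is homogeneous. By (7) and (11), $|r_\phi(v)|\le2\varepsilon|\hat v(N)|$. Since $\chi_N$ takes each of the values $\pm1$ equally often, $|\hat v(N)|\le\frac12(\max v-\min v)$.

*(c)* Take $\phi$ from (a) with $\varepsilon=d\eta/2$, and set
$$\phi_i'(v)=\phi_i(v)-r_\phi(v)/d.$$
This explanation is locally accurate and anonymous. It keeps the dummy property, because the residual vanishes whenever some $\partial_iv$ is constant. Each attribution moves by at most $\eta/2$, so $\phi'$ is $\eta$-consistent. Its error at the game from (a) is at least
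$$A_d\varepsilon-\eta/2=(2^{d/2-1}-1)\eta.\qquad\blacksquare$$

*Remark.* By Lemma 6, the explanation (6) satisfies marginality for every $\kappa$. If consistency is weakened to marginality, part (a) therefore holds at $v^*$ for every $\varepsilon$. A residual of at most $d/(2^{d/2}-1)$ is then compatible with an error of $1$ on a game bounded by $1$.

# 6 Imposing the axioms on fewer games

An axiom *holds on* a family of games if it holds whenever all the games that it mentions belong to the family.

## 6.1 Bounded games and low-order games

The clones of a bounded game need not obey the same bound. If the axioms are assumed only for bounded games, we use an induction in the style of Pintér [6] instead.

A game has *order at most $k$* if $\hat v(T)=0$ whenever $|T|>k$. For example, a sum of decision trees of depth at most $k$ gives such a game when removed features are replaced by baseline values.

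**Theorem 17.** Let $1\le k\le d$. Suppose that Properties 2–4 hold on the family of games of order at most $k$ with values in $[-1,1]$. Then every $v$ in this family satisfies
$$|\phi_i(v)-\mathrm{Sh}_i(v)|\le2\Big(\frac\varepsilon d+\delta+\eta\Big)\sum_{r=1}^k\binom dr.$$

*Proof.* Put $E=\phi-\mathrm{Sh}$. For $J\ni i$, define
$$v^J=\sum_{T\supseteq J}\hat v(T)\chi_T,\qquad \alpha_J=\frac1{|J|}\sum_{j\in J}E_j(v^J).$$
Keeping only the Fourier terms that contain $j$ sends a game $w$ to $S\mapsto\frac12\big(w(S)-w(S\triangle\{j\})\big)$. Hence every $v^J$ belongs to the family.

The features of $J$ are interchangeable in $v^J$, so $|E_j(v^J)-\alpha_J|\le\delta$ for $j\in J$. For $j\notin J$, Lemma 6 gives $\partial_jv^J=\partial_jv^{J\cup\{j\}}$, so $E_j(v^J)$ is within $\delta+\eta$ of $\alpha_{J\cup\{j\}}$. Applying $\varepsilon$-local accuracy at $v^J$ yields
$$\Big||J|\alpha_J+\sum_{j\notin J}\alpha_{J\cup\{j\}}\Big|\le\varepsilon+(d-|J|)(\delta+\eta).$$

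Let $b_r$ be the sum of $\alpha_J$ over all $J\ni i$ of size $r$, with $b_{d+1}=0$. Sum the last inequality over these sets and divide by $r$. Each set of size $r+1$ containing $i$ occurs $r$ times, so
$$|b_r+b_{r+1}|\le\binom dr\frac\varepsilon d+\binom{d-1}r(\delta+\eta).$$

If $|J|=k+1$, then $v^J=0$. All features are interchangeable in the zero game, so $|\alpha_J|\le\varepsilon/d+\delta$. Therefore
$$|b_{k+1}|\le\binom{d-1}k\Big(\frac\varepsilon d+\delta\Big).$$
Finally, $|E_i(v)-b_1|\le\eta$ by (1). The claim now follows from
$$|b_1|\le\sum_{r=1}^k|b_r+b_{r+1}|+|b_{k+1}|.\qquad\blacksquare$$

The amplification is thus polynomial in $d$ for fixed $k$. On all bounded games it is $2^{\Theta(d)}$, by Theorems 9(a) and 17.

## 6.2 Testing the axioms

An auditor may try to verify an explanation by running it on several models and checking that the outputs obey the axioms. We now assume that all checks are exact.

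**Definition 18 (Certificate).** A finite family $\mathcal F$ containing $v$ *certifies* feature $i$ of $v$ if every explanation that is locally accurate, symmetric and consistent on $\mathcal F$ satisfies $\phi_i(v)=\mathrm{Sh}_i(v)$.

**Theorem 19.** Let $v$ be a game and let $i\in N$.

**(a)** Some family of at most $2^{d-1}+1$ games certifies feature $i$ of $v$.

**(b)** Suppose that $\hat v(N)\ne0$ and that the numbers $\hat v(N\setminus\{j\})$, $j\ne i$, are distinct. Then every certifying family contains at least $2^{\lceil d/2\rceil-1}$ games. This remains true if the explanation is known to be consistent, anonymous and homogeneous, and to have the dummy property, on all games.

**(c)** If the explanation must also preserve linear relations among the members of the family, then $3d^2$ games suffice.

The hypothesis of (b) fails only on a finite union of hyperplanes.

*Proof.* By relabelling, assume that $i=d$.

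*(a)* Apply the argument of Theorem 17 with $k=d$ and all tolerances zero. It invokes the axioms only on $v$ and the games $v^J$ with $d\in J$.

*(b)* Let $\mathcal F\ni v$ have fewer than $2^{\lceil d/2\rceil-1}$ members. We use (6) with $\psi(t)=t$ and the distinct centres $\theta_a=y_a(v)$.

Choose $\sigma$ so small that the centres are $2\sigma$ apart, and that each of the finitely many numbers $y_j(w)$, for $w\in\mathcal F$ with $t(w)\neq0$, is either a centre or at distance at least $\sigma$ from all centres. The counts $n(w)=n(w,u)$ then do not depend on $u$.

We look for a suitable $c\in\{0,1\}^m$. By (7), the residual at $w\in\mathcal F$ is nonzero only if $t(w)\neq0$ and $c_a\ne n_a(w)$ for every $a$. This condition determines $c_a$ unless $n_a(w)\ge2$, which holds for at most $\lfloor d/2\rfloor$ labels. Each member of $\mathcal F$ therefore has a nonzero residual for at most $2^{\lfloor d/2\rfloor}$ choices of $c$. Since
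$$|\mathcal F|\,2^{\lfloor d/2\rfloor}<2^m,$$
some $c$ makes all residuals on $\mathcal F$ zero.

Fix this $c$, and choose $\kappa>0$ small enough for Lemma 15. The resulting explanation has all the listed properties and is locally accurate on $\mathcal F$. However,
$$\phi_d(v)-\mathrm{Sh}_d(v)=\kappa\,\hat v(N)\int_0^1(1-s)^{|c|}\,ds\ne0.$$

*(c)* Put $v_1=v$, and for $r=2,\dots,m$ define
$$v_r=\frac1r\Big(v_{r-1}+\sum_{j<r}(j\ r)\,v_{r-1}\Big).$$
By induction, $v_r$ is the average of $v$ over all permutations of $[r]$.

For each pair $j<r$, include the six games that the proof of Lemma 20 uses to force $\phi_d((j\ r)v_{r-1})=\phi_d(v_{r-1})$. Include also the games $v_r$. Linearity then forces $\phi_d(v_m)=\phi_d(v)$.

The value $\partial_dv_m(S)$ depends only on $|S|$; call it $\beta_{|S|}$. Include the game $w(S)=\sum_{s<|S|}\beta_s$. All its features are interchangeable, and $\partial_dw=\partial_dv_m$. The tests therefore force
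$$\phi_d(v)=\phi_d(w)=w(N)/d.$$
This value is $\mathrm{Sh}_d(v)$, because $\mathrm{Sh}$ passes every test. We used at most $m+6\binom m2+1\le3d^2$ games. ∎

# 7 Conclusion

## 7.1 Summary

We proved that the axiomatic characterisation of SHAP is stable for each fixed number of features, but with an exponentially large constant. For an error in local accuracy and even $d$, the constant is exactly $(2^{d/2}-1)/d$. The construction that attains it also shows that certificates based on Young's axioms have exponential size, while linearity allows certificates of quadratic size.

Three refinements remain open. For odd $d$, our bounds differ by up to ten percent. If the axioms are imposed only on bounded games, we place the base of the exponential only between $\sqrt2$ and $2$. Finally, our exactly consistent example has error $\frac12d^{-7/2}$ on a bounded game, and we have not determined how large this error can be when the residual is exponentially small.

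# Popular summary

SHAP explains a prediction by dividing it among the input variables. It is trusted because it is the only method that obeys three reasonable rules. One of them says that the shares must add up to the total.

Suppose that a program obeys the other two rules perfectly, and that its shares always add up to within a tiny rounding error. One would expect its answers to be almost those of SHAP. This need not be so. With a hundred variables, a single share can be wrong by more than ten trillion times the rounding error, because the mistakes in the other shares cancel it. This paper shows how such a cancellation can be arranged and how large it can become.

# Appendix A: From symmetry to anonymity

The auxiliary game in the first step below is a Fourier form of the one in [9, Appendix A]. The second step handles transpositions that fix the feature under consideration.

**Lemma 20.** If $\phi$ is $\delta$-symmetric and satisfies (1), then for all $v$, $i$ and $\pi$,
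$$|\phi_{\pi(i)}(\pi v)-\phi_i(v)|\le3d(\delta+2\eta).$$

*Proof.* *Transpositions that move $i$.* For $j\ne i$, define a game $w$ by
$$\hat w(T)=\begin{cases}\hat v\big((i\,j)T\big)&\text{if }j\in T\text{ and }i\notin T,\\ \hat v(T)&\text{otherwise}.\end{cases}$$
Then $(i\,j)w=w$, and $\partial_iw=\partial_iv$ by Lemma 6. Applying $(i\,j)$ gives $\partial_jw=\partial_j((i\,j)v)$. In the sequence
$$\phi_i(v),\quad\phi_i(w),\quad\phi_j(w),\quad\phi_j((i\,j)v),$$
consecutive terms therefore differ by at most $\eta$, $\delta$ and $\eta$. Call the passage from $(v,i)$ to $((i\,j)v,j)$ a *swap*. It changes the attribution by at most $\delta+2\eta$ and introduces two games.

*Transpositions that fix $i$.* For distinct $i,j,k$, we have
$$(j\,k)=(k\,i)(j\,k)(i\,j).$$
Read from right to left, the three factors move the tracked feature from $i$ to $j$, then to $k$, and back to $i$. Three swaps, which introduce six games, thus lead from $(v,i)$ to $((j\,k)v,i)$.

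*General permutations.* Write $\pi=(i\ \pi(i))\,\pi'$, where $\pi'$ fixes $i$ and the first factor is omitted if $\pi(i)=i$. The permutation $\pi'$ is a product of at most $d-2$ transpositions that fix $i$. Hence at most $3(d-2)+1\le3d$ swaps lead from $(v,i)$ to $(\pi v,\pi(i))$. ∎
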